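# Total Variation Mixing of Gibbs Samplers for Convex Potentials with Bounded Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\nu$ be a product of $d$ log-concave probability measures on convex sets of arbitrary dimensions, and let $U$ be a convex function that varies by at most $b$ when one block is changed. We prove that $\pi\propto e^{-U}\nu$ satisfies approximate tensorization of entropy with constant $43(1+b)^2e^b$. Its uniform random-scan Gibbs sampler, with exact block updates, mixes in total variation from every starting point in $O\big((1+b)^2d\min\{e^b\log d,\,d\}\big)$ steps. Thus the order is $d\log d$ for every fixed $b$, with no assumption of smoothness, strong convexity, sparsity or weak interaction. In the worst case the bound is sharp up to the factor $(1+b)^2$ as $d\to\infty$, and up to a constant as $b\to\infty$. For convex potentials on the unit cube with uniform reference measure, we determine the worst-case mixing time for large $d$ up to universal constants in two classes. It is $e^{\beta/2}d\log d$ for coordinate Lipschitz constant $\beta$, and $e^{L/8}(1+L)^{-1/2}d\log d$ for coordinate curvature at most $L$. The weighted quadratic model attains the second order. The proof combines a modified triangular transport, a truncated tangent inequality and an exponential-moment bound on a single block.

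## 1 Model and main bounds

Let $d\ge2$ and $Q=Q_1\times\dots\times Q_d$, where each $Q_i\subset\mathbb R^{n_i}$ is a convex Borel set with nonempty interior. Let $\nu_i$ be a probability measure on $Q_i$ whose density is log-concave and positive in the interior. For a convex Borel function $U:Q\to\mathbb R$, define

$$\nu=\nu_1\otimes\dots\otimes\nu_d,\qquad \pi(dx)=Z^{-1}e^{-U(x)}\nu(dx).\tag{1}$$

We say that $U$ has *differences bounded by* $b$ if

$$|U(x)-U(y)|\le b\quad\text{whenever $x,y\in Q$ differ in only one block.}\tag{2}$$

The kernel $P_i$ redraws block $i$ from $\pi(\cdot\mid x_{-i})$, and $P=d^{-1}\sum_iP_i$. Time is counted in single updates. Put

$$d_P(t)=\sup_{x\in Q}\mathrm{TV}(P^t(x,\cdot),\pi),\qquad t_{\rm mix}=\min\{t:d_P(t)\le1/4\}.$$

Other tolerances follow from the standard bound $d_P(kt_{\rm mix})\le2^{-k}$. For a law $\sigma$ with $\mathrm{KL}(\sigma\mid\pi)<\infty$, set

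$$D_i(\sigma)=\int\mathrm{KL}\big(\sigma(\cdot\mid x_{-i})\mid\pi(\cdot\mid x_{-i})\big)\,\sigma(dx),\qquad D(\sigma)=\sum_iD_i(\sigma).$$

The chain rule gives $D_i(\sigma)=\mathrm{KL}(\sigma\mid\pi)-\mathrm{KL}(\sigma P_i\mid\pi)$. By convexity of relative entropy,

$$\mathrm{KL}(\sigma P\mid\pi)\le\mathrm{KL}(\sigma\mid\pi)-D(\sigma)/d.\tag{3}$$

We say that entropy *tensorizes with constant* $C$ if $\mathrm{KL}(\sigma\mid\pi)\le CD(\sigma)$ for all such $\sigma$. The letters $K$ and $c$ denote positive universal constants, which may change between occurrences.

The motivating example is de Finetti's almost exchangeable prior. Here $\nu$ is uniform on $[0,1]^d$ and

$$U(x)=a\sum_{i<j}c_{ij}(x_i-x_j)^2,\qquad \gamma=a\max_i\sum_{j\ne i}c_{ij},\tag{4}$$

with $a\ge0$ and symmetric nonnegative weights. Gerencsér [2] and Gerencsér and Ottolini [3] studied this sampler for fixed weights as $a\to\infty$. Ferudun [1] proved a worst-start total-variation bound of order $(1+\gamma d)\,d\log d$, without optimizing the dependence on the dimension or the graph.

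For general targets, Ascolani, Lavenant and Zanella [4] proved dimension-free tensorization under strong convexity and smoothness. Marton [6] proved it when the mixed second derivatives are small. Goyal, Deligiannidis and Kantas [7] gave polynomial mixing bounds under isoperimetric and regularity assumptions, and Kook and Vempala [8] gave such bounds for convex bodies. The closest result in spirit is that of Klartag [5]. He showed that a log-concave density on the cube satisfies a dimension-free logarithmic Sobolev inequality if, on coordinate lines, it exceeds its chords by at most a bounded factor. That inequality concerns the Euclidean gradient rather than conditional resampling.

Our main result shows that convexity and (2) are enough for the Gibbs sampler.

**Theorem 1.1.** *Let $\pi$ be as in (1), with $U$ convex and satisfying (2), and put $B=1+b$. Then entropy tensorizes with constant $43B^2e^b$, and*

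$$t_{\rm mix}\le KB^2\,d\,\min\{e^b\log d,\ d\}.\tag{5}$$

*Neither bound depends on the dimensions $n_i$, the sets $Q_i$ or the log-concave measures $\nu_i$.*

The law of the chain is singular to $\pi$ until every block has been updated. Hence $t_{\rm mix}=\Theta_b(d\log d)$ for every model in the class.

The theorem covers (4) with $b=\gamma$, and also its posterior distributions under arbitrary binomial data, since the likelihood can be absorbed into the $\nu_i$. It covers the nonsmooth penalties $a\sum c_{ij}|x_i-x_j|$ on $[0,1]^d$, their analogues on products of simplices, and many-body terms such as $\|\sum_ix_iw_i\|$ with $\|w_i\|\le b$ in any norm.

Write $\mathrm{LSI}(\alpha)$ for the inequality $\mathrm{KL}(\sigma\mid\mu)\le(2\alpha)^{-1}\int|\nabla\log(d\sigma/d\mu)|^2\,d\sigma$ for a measure $\mu$. The Holley–Stroock principle [9] loses the exponential of the total oscillation of $U$, which can be $e^{bd}$. Under convexity, only the oscillation in one block matters.

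**Corollary 1.2.** *In the setting of Theorem 1.1, if every $\nu_i$ satisfies $\mathrm{LSI}(\alpha)$, then $\pi$ satisfies $\mathrm{LSI}\big(\alpha e^{-2b}/(43B^2)\big)$.*

On the cube we obtain the exact order in two classes.

**Theorem 1.3.** *Let $\nu$ be uniform on $[0,1]^d$, with one-dimensional blocks, and let $U$ be convex. Assume one of the following, and define $\Gamma$ accordingly.*

*(a) $|U(x)-U(y)|\le\beta\|x-y\|_1$ for all $x,y$, and $\Gamma=e^{\beta/2}$.*

*(b) $U\in C^2([0,1]^d)$ with $\partial_{ii}U\le L$ for all $i$, and $\Gamma=e^{L/8}/\sqrt{1+L}$.*

*Then entropy tensorizes with constant $K\Gamma$, and $\pi$ satisfies $\mathrm{LSI}(c/\Gamma)$. If $d\ge\beta$, respectively $d\ge L$, then $t_{\rm mix}\le K\Gamma\,d\log d$.*

Case (b) contains (4) with $L=2\gamma$. It also replaces the factor $e^{L/4}$ in [5, Corollary 4.5] by $e^{L/8}/\sqrt{1+L}$.

**Theorem 1.4.** *Let $\nu$ be uniform on $[0,1]^d$, and let $t^*(b,d)$ be the supremum of $t_{\rm mix}$ over convex $U$ satisfying (2). Then $t^*(b,d)\ge c\,d\min\{e^b,d\}$ for all $b$ and $d$. Moreover,*

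$$t^*(b,d)\ge c\,e^b\,d\log d\quad(d\ge d_0(b)),\qquad t^*(b,d)\ge c\,b^2d^2\quad(b\ge b_0(d)).$$

*For each fixed $\beta$ or $L$ and all large $d$, the corresponding class in Theorem 1.3 contains a potential with $t_{\rm mix}\ge c\,\Gamma\,d\log d$. In case (b) it can be taken of the form (4).*

Sections 2–4 prove Theorem 1.1 and its corollary, Section 5 proves Theorem 1.3, and Section 6 proves Theorem 1.4. Three ideas come from earlier work. The splitting of a triangular map into one-block moves is from [4]. The use of the Jacobian deficit in place of strong convexity is from [5]. The coverage decomposition is from [1]. The new ingredients are the one-block inequalities of Lemmas 3.2 and 5.1 and the two truncations in Section 4.

## 2 A bounded branch from every starting point

Under (2), the density $g_i(\cdot\mid x_{-i})$ of $\pi(\cdot\mid x_{-i})$ with respect to $\nu_i$ satisfies

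$$e^{-b}\le g_i\le e^b.\tag{6}$$

The following is a variant of [1, Lemma 2.1].

**Lemma 2.1.** *Assume (2) and let $m=\lceil d\log(8d)\rceil$. For each $x\in Q$ there are probability measures $\mu,\mu'$ and $\eta\in[0,1/8]$ such that*

$$P^m(x,\cdot)=(1-\eta)\mu+\eta\mu',\qquad \mathrm{KL}(\mu\mid\pi)\le2bd.$$

*Proof.* The probability $\eta$ that some block is missed in $m$ steps is at most $de^{-m/d}\le1/8$. Let $\mu$ be the law at time $m$ given that no block is missed.

Fix a sequence of $m$ indices containing every block. The joint density of the $m$ drawn values, relative to the corresponding product of the $\nu_i$, is a product of $m$ conditional densities. Bound by $e^b$ each of the $d$ factors that belongs to the last update of a block. Then integrate out the other $m-d$ values, starting from the latest. Each integration removes one factor and contributes $1$. Averaging over sequences gives $d\mu/d\nu\le e^{bd}$.

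The total oscillation of $U$ is at most $bd$, so $d\pi/d\nu\ge e^{-bd}$. Hence $d\mu/d\pi\le e^{2bd}$. $\square$

Write $H_n=\mathrm{KL}(\mu P^n\mid\pi)$. By Pinsker's inequality,

$$\mathrm{TV}(P^{m+n}(x,\cdot),\pi)\le1/8+\sqrt{H_n/2},$$

so it suffices to reach $H_n\le1/32$. If entropy tensorizes with constant $C$, then (3) gives $H_n\le2bd\,e^{-n/(Cd)}$. Therefore

$$t_{\rm mix}\le m+\lceil Cd\log(64Bd)\rceil.\tag{7}$$

## 3 Entropy interpolation on one block

In this section $(\Omega,\lambda)$ denotes one of the pairs $(Q_i,\nu_i)$. Let $\rho_0,\rho_1$ be probability densities with respect to $\lambda$, bounded above and bounded away from zero. Let $T:\Omega\to\Omega$ be the Brenier map from $\rho_0\lambda$ to $\rho_1\lambda$, and put

$$S_t(x)=(1-t)x+tT(x),\qquad \ell(x)=\log\frac{\rho_0(x)}{\rho_1(T(x))}.$$

The function $\ell$ is bounded. The first lemma restates McCann's interpolation inequality.

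**Lemma 3.1.** *For $0\le t\le1$ and every Borel function $F\ge0$,*

$$\int e^{t\ell}\,F\circ S_t\,d\lambda\le\int F\,d\lambda.\tag{8}$$

*Proof.* McCann [10] proved that the image of $\rho_0\lambda$ under $S_t$ has a Lebesgue density $f_t$, and that

$$f_t(S_tx)\det\big((1-t)I+t\nabla T(x)\big)=f_0(x)$$

for almost every $x\in\Omega$, with $\nabla T(x)$ symmetric and positive definite. Concavity of $\log\det$ gives $f_t(S_tx)\le f_0(x)^{1-t}f_1(Tx)^t$. Since $\lambda$ is log-concave, the same inequality holds for the densities $\rho_t$ relative to $\lambda$. Consequently

$$\int e^{t\ell}F\circ S_t\,d\lambda=\int\frac{F\circ S_t}{\rho_0^{1-t}(\rho_1\circ T)^t}\,\rho_0\,d\lambda\le\int\frac{F\circ S_t}{\rho_t\circ S_t}\,\rho_0\,d\lambda\le\int F\,d\lambda.\qquad\square$$

Set

$$\Phi(y)=e^y-1-y,\qquad \phi(y)=\frac{y^2}{2+|y|}.$$

Both functions are convex, $\phi$ is even, and $\phi\le\Phi$. We also use the elementary bounds

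$$\Phi(y)\le y^2/2\ \ (y\le0),\qquad \Phi(y)\le y^2\ \ (|y|\le1),\qquad \Phi(ty)\le t^2\Phi(y)\ \ (y\ge0,\ 0\le t\le1).\tag{9}$$

**Lemma 3.2.** *Let $u:\Omega\to[0,b]$ be convex, and let $g\propto e^{-u}$ be a probability density with respect to $\lambda$. Suppose that $\ell\ge-2B$, where $B=1+b$. Define, almost everywhere,*

$$\zeta(x)=\max\{\nabla u(x)\cdot(T(x)-x),\,-b\},\qquad \psi=\ell-\zeta.$$

*Then*

$$\int e^{s\psi}g\,d\lambda\le1\qquad\text{for }s=\frac{e^{-b}}{42B^2},\tag{10}$$

$$\int e^{s\psi}g\,d\lambda\le1+12s^2B^2\qquad\text{for }0<s\le1/B.\tag{11}$$

*Proof.* All integrals are with respect to $\lambda$. Convexity and $0\le u\le b$ give

$$-b\le\zeta\le u\circ T-u\le b,\qquad u\circ S_t\le u+tb.\tag{12}$$

Put $G=-\int\ell$. Taking $t=1$ and $F=1$ in (8) yields

$$0\le\int\Phi(\ell)\le G.\tag{13}$$

We will show that $\psi$ has a negative mean of order at least $G$, and that $G$ also controls its fluctuations.

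*Step 1: a first-variation inequality.* Let $h\ge0$ be $C^1$ and nonincreasing on $[0,b]$. Use (8) with $F=h(u)$, together with $e^{t\ell}\ge1+t\ell$, to get

$$\int\Big[\ell\,h(u\circ S_t)+\frac{h(u\circ S_t)-h(u)}t\Big]\le0.$$

The first term is uniformly bounded. By (12), the second is at least $-b\|h'\|_\infty$. As $t\downarrow0$, the integrand converges almost everywhere to $\ell h(u)+h'(u)\nabla u\cdot(T-\mathrm{id})$. Fatou's lemma and $h'\le0$ therefore give

$$\int\big[h(u)\ell+h'(u)\zeta\big]\le0.\tag{14}$$

With $h(y)=e^{-y}-e^{-b}$, this reads

$$\int\psi e^{-u}\le-e^{-b}G.\tag{15}$$

*Step 2: the size of $\zeta$.* Put $q=\ell+\zeta/B$. Applying (14) to $h(y)=e-e^{y/B}$ gives

$$-\int qe^{u/B}\le eG.$$

By (12), and by (8) with $t=1$ and $F=e^{u/B}$,

$$\int e^qe^{u/B}\le\int e^\ell e^{(u\circ T)/B}\le\int e^{u/B}.$$

Adding these two inequalities shows that $\int\Phi(q)\le\int\Phi(q)e^{u/B}\le eG$. Since $|q-\ell|\le1$ and $\phi$ is even and convex,

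$$\Phi(q)+\Phi(\ell)\ge2\phi\Big(\frac{q-\ell}2\Big)\ge\frac{(q-\ell)^2}5.$$

Together with (13), this gives

$$\int\zeta^2\le5(1+e)B^2G\le19B^2G.\tag{16}$$

*Step 3: proof of (10).* Take $s$ as in (10). Where $\ell\ge0$, (9) gives $\frac12\Phi(2s\ell)\le2s^2\Phi(\ell)$. Where $-2B\le\ell\le0$, it gives

$$\tfrac12\Phi(2s\ell)\le s^2\ell^2\le s^2(2+2B)\phi(\ell)\le4Bs^2\Phi(\ell).$$

Hence, by convexity of $\Phi$,

$$\Phi(s\psi)\le\tfrac12\Phi(2s\ell)+\tfrac12\Phi(-2s\zeta)\le4Bs^2\Phi(\ell)+2s^2\zeta^2.$$

Now (13), (15), (16) and $e^{-u}\le1$ imply

$$\int(e^{s\psi}-1)e^{-u}=s\int\psi e^{-u}+\int\Phi(s\psi)e^{-u}\le-se^{-b}G+42s^2B^2G=0.$$

*Step 4: proof of (11).* Apply (8) with $t=1/B$ and $F=g$. By (12), $g\circ S_t\ge g/e$, so $\int e^{\ell/B}g\le e$. Since $\psi\le\ell+b$, it follows that $\int e^{\psi/B}g\le e^2$. Also $\psi\ge-3B$, so (9) gives

$$\Phi(s\psi)\le s^2B^2\big(e^{\psi/B}+9/2\big)\qquad(0<s\le1/B).$$

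Finally, $\int\psi g\le0$ by (15), and $e^2+9/2<12$. $\square$

## 4 Tensorization and recursion

Condition (2) allows the gradient of $U$ to be unbounded near the boundary. The next lemma truncates the tangent inequality separately in each block.

**Lemma 4.1.** *Let $U$ be convex and satisfy (2). If $U$ is differentiable at an interior point $x$, then for every $y\in Q$,*

$$U(y)-U(x)\ge\sum_i\max\{\nabla_iU(x)\cdot(y_i-x_i),\,-b\}.$$

*Proof.* Let $A$ be the set of indices at which the first entry attains the maximum. Let $x'$ agree with $y$ on $A$ and with $x$ elsewhere. Convexity gives $U(x')-U(x)\ge\sum_{i\in A}\nabla_iU(x)\cdot(y_i-x_i)$. Changing the remaining blocks one at a time gives $U(y)-U(x')\ge-b(d-|A|)$. $\square$

*Proof of Theorem 1.1.* Assume first that $d\sigma/d\nu$ is bounded above and bounded away from zero, and let $X\sim\sigma$. Let $\sigma_i(\cdot\mid x_{<i})$ and $\pi_i(\cdot\mid y_{<i})$ be the $\nu_i$-densities of block $i$ given the preceding blocks, under $\sigma$ and $\pi$ respectively. They are defined everywhere as ratios of marginal densities. Each $\pi_i$ is an average of the densities in (6), so $e^{-b}\le\pi_i\le e^b$. Since $\prod_i\pi_i(y_i\mid y_{<i})=e^{-U(y)}/Z$, for all $x,y\in Q$ we have

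$$\log\frac{d\sigma}{d\pi}(x)=\sum_i\log\frac{\sigma_i(x_i\mid x_{<i})}{\pi_i(y_i\mid y_{<i})}-\big(U(y)-U(x)\big).\tag{17}$$

This identity holds for every $y$. We may therefore choose $y$ as a function of $x$ without requiring it to have law $\pi$, and we use this freedom to secure the lower bound on $\ell$ in Lemma 3.2.

*The triangular map.* Put $\theta=e^{-b}/4$ and

$$\eta_i(x_{<i})=\int\big(\theta-\sigma_i(\cdot\mid x_{<i})\big)_+\,d\nu_i\le\tfrac14.$$

Suppose that $y_{<i}$ has been defined as a function of $x_{<i}$. Let $T_i(x_{<i},\cdot)$ be the Brenier map between the $\nu_i$-densities

$$\rho_0=\frac{\max\{\sigma_i(\cdot\mid x_{<i}),\theta\}}{1+\eta_i},\qquad \rho_1=\pi_i(\cdot\mid y_{<i}),$$

and set $y_i=T_i(x_{<i},x_i)$. Optimal plans can be selected measurably in a parameter [11, Corollary 5.22], so disintegration gives jointly measurable versions of these maps.

Let $\ell_i$ be the function $\ell$ of Section 3 for this pair of densities. Since $\rho_0\ge e^{-b}/5$ and $\rho_1\le e^b$,

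$$\ell_i\ge-2b-\log5\ge-2B,\qquad \log\frac{\sigma_i(x_i\mid x_{<i})}{\pi_i(y_i\mid y_{<i})}\le\ell_i+\eta_i.$$

Put $\psi_i(x)=\ell_i-\max\{\nabla_iU(x)\cdot(y_i-x_i),-b\}$. A convex function is differentiable almost everywhere, so (17) and Lemma 4.1 give

$$\mathrm{KL}(\sigma\mid\pi)\le\sum_i\mathbb E\,\psi_i(X)+\sum_i\mathbb E\,\eta_i(X_{<i}).\tag{18}$$

*The cost of the added mass.* Let $\bar g_i=\mathbb E[g_i(\cdot\mid X_{-i})\mid X_{<i}]$. By (6), $\bar g_i\ge4\theta$. On the set $\{\sigma_i<\theta\}$ we therefore have $(\sqrt{\bar g_i}-\sqrt{\sigma_i})^2\ge\theta$. The Hellinger lower bound for relative entropy gives

$$\eta_i\le\int\big(\sqrt{\bar g_i}-\sqrt{\sigma_i}\big)^2d\nu_i\le\mathrm{KL}(\sigma_i\nu_i\mid\bar g_i\nu_i).$$

The measure $\sigma_i\nu_i$ is the average of $\sigma(\cdot\mid X_{-i})$ given $X_{<i}$. Joint convexity of relative entropy thus yields

$$\mathbb E\,\eta_i\le D_i(\sigma).\tag{19}$$

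*The one-block terms.* Fix $x_{-i}$. The map $T_i(x_{<i},\cdot)$ is then fixed. As a function of $x_i$, $\psi_i$ is the function $\psi$ of Lemma 3.2 for $u=U(\cdot,x_{-i})-\inf U(\cdot,x_{-i})$. For $s>0$, the variational inequality for relative entropy gives

$$s\,\mathbb E\,\psi_i(X)\le D_i(\sigma)+\mathbb E\log\int e^{s\psi_i(\cdot,X_{-i})}g_i(\cdot\mid X_{-i})\,d\nu_i.\tag{20}$$

Insert (19) and (20) into (18). The bounds (10) and (11) give, respectively,

$$\mathrm{KL}(\sigma\mid\pi)\le(1+42B^2e^b)D(\sigma),\tag{21}$$

$$\mathrm{KL}(\sigma\mid\pi)\le(1+1/s)D(\sigma)+12sB^2d\qquad(0<s\le1/B).\tag{22}$$

For a general $\sigma$ of finite entropy, truncate $d\sigma/d\pi$ to $[1/k,k]$ and normalize, obtaining laws $\sigma^{(k)}$. By dominated convergence, $\mathrm{KL}(\sigma^{(k)}\mid\pi)$ and $\mathrm{KL}(\sigma^{(k)}P_i\mid\pi)$ converge to the corresponding quantities for $\sigma$. Hence (21) and (22) hold for $\sigma$ too. This proves the tensorization claim.

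*The recursion.* Take $\sigma=\mu P^n$ with $\mu$ from Lemma 2.1, so that $H_n\le2bd$. If $H_n>0$, the choice $s=H_n/(24B^2d)$ is allowed in (22), and it gives $D(\sigma)\ge sH_n/4$. By (3),

$$H_{n+1}\le H_n-\frac{H_n^2}{96B^2d^2}.$$

While the entropy is positive, its reciprocal thus increases by at least $1/(96B^2d^2)$ per step. Therefore $H_n\le96B^2d^2/n$, and Section 2 gives $t_{\rm mix}\le KB^2d^2$. This proves (5) when $e^b>d$. When $e^b\le d$, we have $\log(64Bd)\le K\log d$, and (7) supplies the other term of the minimum. $\square$

*Proof of Corollary 1.2.* By the Holley–Stroock principle on one block, each conditional law $\pi(\cdot\mid x_{-i})$ satisfies $\mathrm{LSI}(\alpha e^{-b})$. Thus

$$D_i(\sigma)\le\frac{e^b}{2\alpha}\int\Big|\nabla_i\log\frac{d\sigma}{d\pi}\Big|^2d\sigma.$$

Sum over $i$ and apply Theorem 1.1. $\square$

## 5 Sharp constants on the cube

On an interval the transport fixes both endpoints, which permits a more precise form of Lemma 3.2.

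**Lemma 5.1.** *Let $T$ be an increasing bi-Lipschitz bijection of $[0,1]$, and put $v=T-\mathrm{id}$. Let $u$ be convex on $[0,1]$. Assume either that $u$ is $\beta$-Lipschitz, or that $u\in C^2$ with $u''\le L$. With the corresponding $\Gamma$ from Theorem 1.3 and $0<s\le c/\Gamma$,*

$$\int_0^1(T')^se^{-su'v}e^{-u}\,dx\le\int_0^1e^{-u}\,dx.\tag{23}$$

*Proof.* We may assume $\beta\ge1$, respectively $L\ge1$. Normalize $u$ to have minimum $0$, attained at $x_*$. After a reflection, assume $x_*\le1/2$. Write $\mathcal E(w)=\int_0^1\phi(w')e^{-u}$.

We need three elementary inequalities. First, solving the quadratic equation that defines $\phi$ gives

$$|y|\le\phi(y)+\sqrt{2\phi(y)}.\tag{24}$$

Second, for $p,r>0$ and $0\le s\le1/2$,

$$p^sr^{1-s}\le2s\sqrt{pr}+(1-2s)r\le sp+(1-s)r-\frac{s(p-r)^2}{2(p+r)}.\tag{25}$$

This is a form of the refined Young inequality of [12]. Third, if $w$ is Lipschitz and $|w(x)-w(x_*)|\le1$, then

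$$(w(x)-w(x_*))^2e^{-u(x)}\le3\mathcal E(w).\tag{26}$$

Indeed, $e^{-u}\ge e^{-u(x)}$ on the interval $J$ between $x_*$ and $x$. With $\Delta=w(x)-w(x_*)$, Jensen's inequality gives $\int_J\phi(w')\ge\Delta^2/(2|J|+|\Delta|)\ge\Delta^2/3$.

*Step 1: the displacement at the minimum.* Suppose that $u(x)\le\omega(|x-x_*|)$ with $\omega$ nondecreasing. Put $R=\int_0^{1/2}e^{\omega(t)}dt$ and $\mathcal E=\mathcal E(v)$. We claim that

$$v(x_*)^2\le12R\mathcal E.\tag{27}$$

If $J$ is an interval with endpoint $x_*$ and length at most $1/2$, Cauchy–Schwarz gives $\int_J\sqrt{\phi(v')}\le\sqrt{R\mathcal E}$. Since $v'\ge-1$, we have $(v')_-\le\sqrt{3\phi(v')}$. So $v$ decreases by at most $\sqrt{3R\mathcal E}$ across $J$. There are three cases.

If $v(x_*)\le0$, take $J=[0,x_*]$ and use $v(0)=0$.

If $v(x_*)\ge1-2x_*$, take $J=[x_*,x_*+1/2]$ and use $v(x_*+1/2)\le1/2-x_*\le v(x_*)/2$.

If $0<v(x_*)<1-2x_*$, then $v(x_*)e^{\omega(x_*)}\le2R$. Integrating (24) over $[0,x_*]$ gives $v(x_*)\le e^{\omega(x_*)}\mathcal E+\sqrt{2R\mathcal E}$. Multiplication by $v(x_*)$ yields $v(x_*)^2\le2R\mathcal E+v(x_*)\sqrt{2R\mathcal E}$, and hence $v(x_*)^2\le6R\mathcal E$.

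This proves (27).

*Step 2: bounded slope.* Suppose also that $|u'|\le\beta$. Put $z=u'v$ and $M=\int(u')^2e^{-u}$. Because $T$ is increasing, $|v(x)-v(x_*)|\le1$. So (26) and (27) give

$$\int z^2e^{-u}\le(24RM+6\beta^2)\mathcal E.\tag{28}$$

Let $s\le1/(12(1+\beta))$. Then $(T')^s\le1+sv'-\frac s2\phi(v')$ by (25), and $e^{-sz}\le1-sz+s^2z^2$. In the product of these bounds, the cross term is at most $3s^2|v'||z|$. By (24) and $|z|\le\beta$, we have $|v'||z|\le(1+\beta)\phi(v')+z^2/2$. Therefore

$$(T')^se^{-sz}\le1+s(v'-z)-\tfrac s4\phi(v')+\tfrac52s^2z^2.$$

The function $(v'-z)e^{-u}=(ve^{-u})'$ has integral zero. By (28), inequality (23) holds whenever

$$1/s\ge12(1+\beta)+240RM+60\beta^2.\tag{29}$$

In the Lipschitz case take $\omega(t)=\beta t$. Then $R\le e^{\beta/2}/\beta$ and $M\le\beta\int|u'|e^{-u}\le2\beta$.

In the smooth case with $x_*>0$, we have $u'(x_*)=0$. We may then take $\beta=L$ and $\omega(t)=Lt^2/2$. Integrating $u'u''$ from $x_*$ gives $(u')^2\le2Lu$. Hence

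$$R\le\int_0^{1/2}e^{Lt/4}dt\le\frac{4e^{L/8}}L,\qquad M\le2\int_0^\infty\sqrt{2Ly}\,e^{-y}dy=\sqrt{2\pi L}.$$

In both cases the right side of (29) is at most $K\Gamma$.

*Step 3: the smooth case with $x_*=0$.* Here the slope may be arbitrarily large. Let $s\le1/(6L)$. Change variables to $y=x+sv(x)$, and put $w(y)=v(x)$. Then $x=y-sw(y)$ and $T(x)=y+(1-s)w(y)$. Taylor's formula gives $u(y)\le u(x)+su'(x)v(x)+Ls^2w(y)^2/2$. The left side of (23) is therefore at most

$$\int_0^1\big(1+(1-s)w'\big)^s(1-sw')^{1-s}e^{Ls^2w^2/2}e^{-u}\,dy\le\int_0^1\Big(1-\frac s2\phi(w')+Ls^2w^2\Big)e^{-u}\,dy,$$

where we used (25) and $|w|\le1$. Since $w(0)=0$, (26) gives $\int w^2e^{-u}\le3\mathcal E(w)$. This proves (23) for $s\le1/(6L)$, and $6L\le K\Gamma$. $\square$

*Proof of Theorem 1.3.* As in Section 4, it suffices to treat $\sigma$ with density bounded above and away from zero. In (17), let $y_i=T_i(x_{<i},x_i)$, where $T_i(x_{<i},\cdot)$ is the increasing rearrangement from $\sigma_i(\cdot\mid x_{<i})$ to $\pi_i(\cdot\mid y_{<i})$. This map is bi-Lipschitz, and its derivative equals $\sigma_i(x_i\mid x_{<i})/\pi_i(y_i\mid y_{<i})$ almost everywhere. The ordinary tangent inequality for $U$ gives

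$$\mathrm{KL}(\sigma\mid\pi)\le\sum_i\mathbb E\,\psi_i(X),\qquad \psi_i(x)=\log\partial_iT_i-\partial_iU(x)(y_i-x_i).$$

By Lemma 5.1, the last term of (20) is nonpositive for $s=c/\Gamma$. So entropy tensorizes with constant $K\Gamma$.

Every log-concave law on $[0,1]$ satisfies $\mathrm{LSI}(c)$ with a universal constant [13]. Applying this to the conditional laws, as in Corollary 1.2, gives $\mathrm{LSI}(c/\Gamma)$.

In case (a), the mixing bound follows from (7) with $b=\beta$. In case (b), convexity gives $|\partial_{ij}U|\le L$. Hence $U(x)-\nabla U(0)\cdot x$ has differences bounded by $Ld$. Absorbing the linear term into $\nu$ changes neither $\pi$ nor $P$, so (7) applies with $b=Ld$. $\square$

## 6 Matching order and scope

*Proof of Theorem 1.4.* For a model on $[-1/2,1/2]^n$, let $F=\sum_ix_i$ and

$$\tau=\frac{\operatorname{Var}_\pi F}{\sum_i\mathbb E_\pi\operatorname{Var}(x_i\mid x_{-i})}.$$

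We first record two standard lower bounds in terms of $\tau$.

Suppose that $n=d$. The operator $P$ is an average of orthogonal projections, so the spectral theorem and Jensen's inequality give $\operatorname{Cov}(F,P^tF)\ge(1-1/(d\tau))^t\operatorname{Var}F$. Compare this with $d_P(kt_{\rm mix})\le2^{-k}$ as $k\to\infty$. We obtain $(1-1/(d\tau))^{t_{\rm mix}}\le1/2$, and hence

$$t_{\rm mix}\ge d\tau/2.\tag{30}$$

Next fix $n$ and let $d\to\infty$. Take $k=\lfloor d/n\rfloor$ independent copies of the model, and add uniform coordinates to reach dimension $d$. Then

$$t_{\rm mix}\ge\tfrac14\tau\,d\log d\qquad\text{for all large }d.\tag{31}$$

To see this, update every coordinate at rate one, so that the copies evolve independently. Take $t=\frac13\tau\log d$. By the spectral theorem, one copy has a starting point from which the mean of $F$ at time $t$ differs from $\pi F$ by at least $d^{-1/3}\sqrt{\operatorname{Var}F}$. Start all copies there. The average of $F$ over the copies has variance at most $n^2/k$, both at time $t$ and in equilibrium. By Chebyshev's inequality, the total-variation distance at time $t$ tends to one. The number of updates by then is Poisson with mean $dt$, and it exceeds $\frac14\tau d\log d$ with probability tending to one. Since $d_P$ is nonincreasing, (31) follows.

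The potential $U=0$ has $\tau=1$, which handles any bounded range of $b$, $\beta$ or $L$. For large parameters we use a common latent centre, as in [5, Remark 4.4]. Given an even convex function $\omega$ and a symmetric interval $J$, put

$$U(x)=-\log\int_J\exp\Big(-\sum_{i=1}^n\omega(x_i-\xi)\Big)d\xi,\qquad p(\xi)=\int_{-1/2}^{1/2}e^{-\omega(t-\xi)}dt.$$

Prékopa's theorem shows that $U$ is convex. Under the associated joint law, $\xi$ has density proportional to $p^n$ on $J$, and the $x_i$ are independent given $\xi$.

*The exponential factor.* Take $\omega(t)=\beta|t|$ and $J=[-1/\beta,1/\beta]$, with $\beta$ large. Then $U$ is $\beta$-Lipschitz in each coordinate and has differences bounded by $\beta/2+1$. With $\delta=e^{-\beta/2}$, direct integration gives, uniformly on $J$,

$$p(\xi)=\frac2\beta(1-\delta\cosh\beta\xi),\qquad \mathbb E[x_1\mid\xi]=(1+O(\beta\delta))\,\xi,\qquad \mathbb E[x_1^2\mid\xi]\le\frac K{\beta^2}.$$

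Hence $(p(\xi)/p(0))^n\ge1/2$ for $|\xi|\le\xi_0:=c\beta^{-1}\min\{1,(n\delta)^{-1/2}\}$. The density of $\xi$ is maximal at $0$, so it is bounded by $1/\xi_0$. This forces $\operatorname{Var}\xi\ge\xi_0^2/12$. Using $\operatorname{Var}F\ge\operatorname{Var}\mathbb E[F\mid\xi]$ and $\mathbb E\operatorname{Var}(x_i\mid x_{-i})\le\mathbb Ex_i^2$, we find

$$\tau\ge c\,n\beta^2\xi_0^2\ge c\min\{n,e^{\beta/2}\}.$$

With $n=\lceil e^{\beta/2}\rceil$, (31) proves the claim for class (a). Now choose $\beta=2(b-1)$. The same example gives the bound $ce^bd\log d$, while $n=d$ and (30) give $cd\min\{e^b,d\}$.

*The quadratic factor.* Take $\omega(t)=b|t|$, $J=\mathbb R$ and $n=d$, so that (2) holds. Let $b\to\infty$ with $d$ fixed. The offsets $x_i-\xi$ have the law of independent Laplace variables of variance $2/b^2$, reweighted by $(1-r)_+$, where $r$ is their range. This weight is at most one and its mean tends to one. Therefore

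$$\mathbb E\operatorname{Var}(x_1\mid x_{-1})\le\mathbb E(x_1-x_2)^2\le(4+o(1))/b^2.$$

Given the offsets, $\xi$ is uniform on an interval of length $1-r$. So $\operatorname{Var}F\ge(1-o(1))d^2/12$. Thus $\tau\ge cb^2d$ for large $b$, and (30) gives $t_{\rm mix}\ge cb^2d^2$.

*The weighted quadratic model.* Take $\omega(t)=Lt^2/2$ and $J=\mathbb R$. Up to an additive constant, $U=\frac L{2n}\sum_{i<j}(x_i-x_j)^2$. This has the form (4), and $\partial_{ii}U\le L$. Each conditional law is a truncated Gaussian with variance at most $2/L$. Given $x$, the centre $\xi$ is Gaussian with mean $F/n$ and variance $1/(Ln)$. Consequently

$$\tau\ge\tfrac12\big(Ln\operatorname{Var}\xi-1\big).$$

The function $p$ is even and log-concave, and $-(\log p)''(0)=Le^{-L/8}/p(0)$. Laplace's method gives

$$\liminf_{n\to\infty}Ln\operatorname{Var}\xi\ge p(0)e^{L/8}\ge c\,e^{L/8}/\sqrt L.$$

For large $L$, some fixed $n$ therefore has $\tau\ge c\Gamma$. Independent copies of this model are again of the form (4), so (31) completes the proof. $\square$

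Both convexity hypotheses of Theorem 1.1 are needed. If the $\nu_i$ are uniform on $\{0,1\}$, the convex potential $(b/d)\sum_{i<j}(x_i-x_j)^2$ defines the Curie–Weiss model, which mixes exponentially slowly for large $b$. On the solid cube, the concave potential $-(b/d)\big(\sum_i(x_i-1/2)\big)^2$ has differences bounded by $b$ and the same mean-field bottleneck.

The lower bounds concern the worst member of each class, and an individual graph may mix much faster. In particular, for (4) with fixed weights and $a\to\infty$, the bound of [1] is linear in $a$ and is better than (5). The factor $(1+b)^2$ between the two large-$d$ bounds in the general class is not resolved here. All mixing statements assume exact conditional updates and a uniform random scan, and they do not count the cost of sampling within a block.
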